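# Convergence of the smoothed ℓ⁰ method without global maximization, beyond the ℓ¹ threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohimani, Babaie-Zadeh and Jutten proved that the global maximizers of the smoothed ℓ⁰ (SL0) cost converge to the sparsest solution of an $n\times m$ linear system, if that solution has $k\le n/2$ nonzero entries. Their theorem does not say how to find the maximizers. We replace global maximization by a search over a bounded number of points, generated from derivatives of the cost. For Gaussian dictionaries we prove convergence simultaneously for all supports and amplitudes. If $m-n\le cm$, for an absolute constant $c>0$, gradients and Hessians suffice for all $k\le0.31m$. The best earlier polynomial-time guarantee we know in this regime is that of ℓ¹ minimization, which fails above $0.2391m$. Derivatives up to order ten cover the whole range $k\le n/2$ when $m-n$ is slightly below $m^{1/5}$. Stability against noise is also proved.

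**Index Terms:** Sparse decomposition, smoothed ℓ⁰ norm, real field codes, strong recovery threshold.

## I. Introduction

Sparse component analysis, compressed sensing and the decoding of real field codes [3] all require the sparsest solution $s^0$ of a system $As=x$, where $A$ is $n\times m$ and $m>n$. We write $\mathcal S$ for the solution set, $k=\|s^0\|_0$, and $d=m-n$. In decoding, $m$ is the block length, $d$ is the message length, and $k$ is the number of errors.

The SL0 method of Mohimani, Babaie-Zadeh and Jutten [1] maximizes
$$F_\sigma(s)=\sum_{i=1}^m f(s_i/\sigma),\qquad f(u)=e^{-u^2/2},$$
on $\mathcal S$ for decreasing values of $\sigma$. Their main result [1, Theorem 1] assumes that $k\le n/2$ and that every $n$ columns of $A$ are independent, which is called the Unique Representation Property (URP). It states that the *global* maximizers tend to $s^0$ as $\sigma\to0$. How to avoid local maxima was left open. A later analysis [2] removed the need for global maximization, using a spline cost and a stronger hypothesis. That hypothesis already implies the success of ℓ¹ minimization, or Basis Pursuit (BP); see Section IV-B.

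The gap between $n/2$ and the range of BP is known exactly for Gaussian dictionaries with small $d/m$. Dwork, McSherry and Talwar [4] showed that the threshold for BP to recover *every* $\rho m$-sparse vector tends to $\rho_{\rm BP}=0.2390\ldots$ as $d/m\to0$; see also [5]. For global ℓᵖ minimization the threshold tends to $1/2$ as $p\to0$ [6], but no efficient way to perform that minimization is known. The reweighted least squares method of [7] has a proved threshold of about $0.19$. Sum-of-squares methods for list-decodable regression [8], [9] tolerate any fixed fraction of errors, but their guarantees require $m$ to be a high power of $d$.

In this paper we keep the Gaussian cost and the decreasing sequence of $\sigma$, and change the internal loop. The new loop takes polynomial time. For Gaussian $A$, it gives the conclusion of [1, Theorem 1] for all signals at once in the following ranges (Theorem 3):

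| Dimension of the null space | Derivatives used | Sparsity |
|---|---|---|
| $d\le cm$ | orders 1 and 2 | $k\le0.31m$ |
| $d^5\ln(2d)=o(m)$ | orders up to 10 | $k\le n/2$ |

To our knowledge, the first row is the first polynomial-time guarantee above $\rho_{\rm BP}$ for Gaussian dictionaries with $d$ proportional to $m$. For the second row, we regard the existence of *some* sufficient power of $d$ as essentially known from [8], [9]. What we add is an explicit exponent, and a threshold for each integer exponent. Unlike [1, Theorem 1], our results do not cover every URP dictionary.

Several ingredients come from other problems. Principal Hessian directions are due to Li [10]. Extracting a few directions from low-order moments and searching them exhaustively is used in agnostic learning [11]. Tensor unfolding is used in [13]. Definition 1 below rests on the generative exponent of Damian et al. [12], and Lemma 3 is a form of the Johnson bound.

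Section II explains the idea, Section III states the algorithm, and Section IV contains the theorems and their proofs.

## II. Basic Principles of the Approach

### A. The main idea

Steepest ascent alone cannot give the conclusion of [1, Theorem 1]. Let $A$ have rows $(1,-1,0)$ and $(1,1,1)$, and let $s^0=(0,0,3)^T$. The URP holds and $k=n/2$. The minimum ℓ² norm solution is $(1,1,1)^T$, where the projected gradient of $F_\sigma$ is zero for every $\sigma$.

A similar effect appears in large random systems. Let $A$ have full row rank, and let the columns of $G\in\mathbb R^{m\times d}$ be a basis of its null space. Denote the rows of $G$ by $g_i^T$. For $s,s'\in\mathcal S$ put
$$\operatorname{dist}(s,s')=\|z\|,\qquad\text{where } s-s'=Gz.$$
Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\xi$ is a standard normal variable, and $\varphi$ is its density.

Suppose $s-s^0=Gv$ with $\|v\|=1$. For Gaussian $G$, the pairs $(g_i^Tv,s_i)$ resemble samples of a pair $(\xi,Y)$ with $P(Y\ne\xi)=k/m$. The derivative of a separable cost along $v$ depends on this pair only through $E[\xi\mid Y]$.

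This conditional mean can vanish at exactly the threshold of BP. Put $t=\sqrt{2\ln2}$, so that $\int_0^tu\varphi(u)\,du=\int_t^\infty u\varphi(u)\,du$. Let $Y=\xi$ if $|\xi|\le t$. Otherwise let $Y=-\operatorname{sign}(\xi)R$, where $R$ is independent of $\xi$ and has density proportional to $u\varphi(u)$ on $(0,t)$. Then $E[\xi\mid Y]=0$ and $P(Y\ne\xi)=P(|\xi|>t)=\rho_{\rm BP}$.

Hiding $v$ from the Hessian as well takes more nonzero entries. Let $h_1(u)=u$, $h_2(u)=u^2-1,\dots$ be the monic Hermite polynomials.

**Definition 1.** A pair $(\xi,Y)$ of real random variables is *$K$-blind* if $E[h_p(\xi)\mid Y]=0$ for $1\le p\le2K$. Let $\rho_K$ be the infimum of $P(Y\neq\xi)$ over all $K$-blind pairs.

We will show that derivatives up to order $2K$ suffice at every sparsity ratio below $\rho_K$, and that $\rho_1>0.31$ and $\rho_5>1/2$.

### B. The search directions

The Hermite tensor $H_p(g)$ is the symmetric tensor satisfying $\langle H_p(g),v^{\otimes p}\rangle=h_p(g^Tv)$ for all unit $v\in\mathbb R^d$. Thus $H_1(g)=g$ and $H_2(g)=gg^T-I$. We view $H_p(g)$ as a matrix of size $d^{\lceil p/2\rceil}\times d^{\lfloor p/2\rfloor}$. For standard Gaussian $g$ and $p\ge1$, it has the standard properties
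$$EH_p(g)=0,\qquad E\langle H_p(g),M\rangle^2\le p!\,\|M\|_F^2,\qquad \|H_p(g)\|_F\le C_p(\|g\|+\sqrt d)^p. \tag{1}$$

Define
$$T_p(s,\tau)=\frac1m\sum_{i=1}^m f^{(p)}(s_i/\tau)\,H_p(g_i).$$
Up to a positive factor, $T_1$ is the gradient of $z\mapsto F_\tau(s+Gz)$ at zero. Similarly, $T_2$ is its Hessian, scaled and shifted by a multiple of the identity. For larger $p$, $T_p$ is the scaled derivative of order $p$ with each $g_i^{\otimes p}$ replaced by $H_p(g_i)$.

Fix an integer $N$. For each $p\le2K$, take the $N$ leading left singular vectors of $T_p(s,\tau)$. Reshape each into a matrix with $d$ rows, and take the $N$ leading left singular vectors of that matrix. When a matrix has fewer than $N$, take them all.

The resulting set $\mathcal D(s,\tau)$ contains at most $2KN^2$ unit vectors of $\mathbb R^d$. For $K=1$ it consists of the gradient direction and a few extreme eigenvectors of the Hessian.

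## III. The Final Algorithm

The parameters are $K\ge1$, a ratio $\rho\in(0,\rho_K)$, integers $N$ and $L$, and a step size $\mu$. Put $\alpha=1-\rho$ and $B=24/\alpha^2$.

> **Initialization.** Let $\hat s_0$ be the minimum ℓ² norm solution, and let $\mathcal L_0=\{\hat s_0\}$. Choose a positive $\sigma_0\ge\|\hat s_0\|_\infty$. Put $\sigma_j=2^{-j}\sigma_0$ and $\theta_j=2B\sqrt m\,\sigma_j$.
>
> **For** $j=1,2,\dots$:
>
> 1. Let $\sigma=\sigma_j$ and $\mathcal C=\mathcal L_{j-1}$.
> 2. Make $L$ passes. In each pass, add to $\mathcal C$ all points $s\pm\mu\tau Ge$, where $s$ was in $\mathcal C$ before the pass, $\tau\in\{\sigma/N,2\sigma/N,\dots,N\sigma\}$, and $e\in\mathcal D(s,\tau)$.
> 3. Discard the points with $F_\sigma(s)<\alpha m/2$. From the rest, greedily choose a maximal subset $\mathcal L_j$ in which distinct points satisfy $\operatorname{dist}(s,s')>(B-1)\sigma$. Stop if it is empty.
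> 4. Output a maximizer $\hat s_j$ of $F_{\theta_j}$ on the finite set $\mathcal L_j$.

*Fig. 1. SL0 with derivatives up to order $2K$.*

**Remark 1.** All generated points lie in $\mathcal S$. A single move need not increase $F_\sigma$, because points are compared only after $L$ passes. This lets the search leave a local maximum.

**Remark 2.** The parameters will depend only on $K$ and $\rho$, and the lists will have bounded size. Hence each external iteration visits a bounded number of points. Counting a singular value decomposition at its usual cubic cost, an iteration takes $O(md^{2K}+d^{3K})$ operations. This is $O(m^3)$ when $d^K\le m$.

## IV. Theoretical Analysis of the Algorithm

### A. Convergence analysis

The analysis is deterministic once $G$ has three properties. We write $\lambda_q(T)$ for the $q$-th largest singular value of $T$, taken to be zero if there are fewer than $q$.

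**Definition 2.** For a given $K$, the matrix $G$ is *$\delta$-regular* if the following hold.

- **(R1)** For every unit $v$, the empirical distribution function of $g_1^Tv,\dots,g_m^Tv$ is uniformly within $\delta$ of that of $\xi$.
- **(R2)** $\|G\|\le2\sqrt m$, and $\frac1m\sum_i(g_i^Tv)^{2K}\le E\xi^{2K}+\delta$ for every unit $v$.
- **(R3)** For all $1\le p\le2K$, $q\ge1$ and $c\in[-1,1]^m$,
$$\lambda_q\Big(\frac1m\sum_ic_iH_p(g_i)\Big)\le\sqrt{p!/q}+\delta .$$

Three lemmas precede the theorem. The first shows that derivatives of the Gaussian function detect every pair that is far from blind.

**Lemma 1.** *Let $\rho<\rho_K$. There is $\eta=\eta(K,\rho)\in(0,1)$ with the following property. Let $X,Y$ be real random variables such that the distribution function of $X$ is uniformly within $\eta$ of that of $\xi$, and*
$$EX^{2K}\le E\xi^{2K}+\eta,\qquad P(|Y-X|>\eta)\le\rho .$$
*Then there are $p\in\{1,\dots,2K\}$ and a closed interval $I\subset[1,2]$ of length $\eta$ such that*
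$$\big|E[f^{(p)}(Y/\tau)h_p(X)]\big|\ge\eta\qquad\text{for all }\tau\in I.$$

*Proof.* Call this expectation $\Lambda_p(\tau)$. The function $uf^{(p+1)}(u)$ is bounded, and $E|h_p(X)|$ is bounded in terms of $K$. Hence $\Lambda_p$ is Lipschitz on $[1,2]$, with a constant $C$ depending only on $K$.

Suppose the statement fails for each $\eta=1/t$, $t=2,3,\dots$, and let $(X_t,Y_t)$ be counterexamples. Every closed interval of length $1/t$ in $[1,2]$ then contains a point where $|\Lambda_p|<1/t$. Therefore
$$\sup_{[1,2]}|\Lambda_p|\le(1+C)/t\qquad(1\le p\le2K).$$
Multiply each pair by an independent random sign. This leaves $\Lambda_p$ unchanged, since $f^{(p)}$ and $h_p$ have the same parity.

Regard $Y_t$ as taking values in the compact space $\mathbb R\cup\{\infty\}$. Along a subsequence, $(X_t,Y_t)$ converges in law to a pair $(\xi,Y)$ whose law is invariant under a joint change of sign. For each $a>0$, the set $\{(u,y):|y-u|\le a\}$ is closed, so its limiting probability is at least $1-\rho$. Letting $a\to0$ gives $P(Y\ne\xi)\le\rho$.

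The variables $X_t^{2K}$ are uniformly integrable, because they converge in law to $\xi^{2K}$ and $\limsup EX_t^{2K}\le E\xi^{2K}$. Also, $f^{(p)}$ extends continuously by zero at infinity. We may therefore pass to the limit:
$$E[f^{(p)}(Y/\tau)h_p(\xi)]=0\qquad(1\le\tau\le2). \tag{2}$$

Define a finite signed measure on $\mathbb R$ by $\nu_p(V)=E[h_p(\xi);\,Y\in V]$. Let $\hat\nu_p(\omega)=\int e^{i\omega y}\,d\nu_p(y)$. Since
$$f^{(p)}(y/\tau)=\tau^{p+1}\int(i\omega)^p\varphi(\tau\omega)e^{i\omega y}\,d\omega,$$
and since $\omega^p\hat\nu_p(\omega)$ is even by symmetry, (2) gives
$$\int_0^\infty\omega^p\hat\nu_p(\omega)\,e^{-\tau^2\omega^2/2}\,d\omega=0\qquad(1\le\tau\le2).$$
After the substitution $u=\omega^2/2$, this is a Laplace transform in $\tau^2$. It is analytic and vanishes on an interval, so it vanishes identically. By uniqueness of the Laplace and Fourier transforms, $\nu_p=0$.

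Since $Eh_p(\xi)=0$, we also have $E[h_p(\xi);\,Y=\infty]=0$. Replacing the value $\infty$ of $Y$ by $0$ thus gives a $K$-blind pair with $P(Y\ne\xi)\le\rho<\rho_K$. This is a contradiction. ∎

**Lemma 2.** *Let $\rho$ and $\eta$ be as in Lemma 1. There are $\delta_0,\kappa\in(0,1)$ and $N_0$, depending only on $K$ and $\rho$, with the following property. Let $G$ be $\delta_0$-regular and $N\ge N_0$. Let $s,s^*\in\mathcal S$ satisfy $s-s^*=rGv$ with $r>0$ and $\|v\|=1$. Assume that at most $\rho m$ entries of $s^*$ exceed $\eta r$ in absolute value.*

*Then there is a closed interval of length $\eta r$ in $[r,2r]$ such that, for every $\tau$ in it, some $e\in\mathcal D(s,\tau)$ satisfies $|e^Tv|\ge\kappa$.*

*Proof.* Put $b=\max_{p\le2K}\|f^{(p)}\|_\infty\ge1$ and $\delta_0=\eta/(4b)$. Apply Lemma 1 to $X=g_i^Tv$ and $Y=s_i/r$, with $i$ uniform on $\{1,\dots,m\}$. Its hypotheses follow from (R1), (R2) and $Y-X=s_i^*/r$. For some $p$, and all $\tau$ in an interval of the required kind, we obtain
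$$|\langle T_p(s,\tau),v^{\otimes p}\rangle|\ge\eta .$$

We use the following fact twice. Suppose that $|y^TTy'|\ge\gamma$ for unit vectors $y,y'$, that $\lambda_1(T)\le\beta$, and that $\lambda_q(T)\le\gamma/2$. Then one of the $q$ leading left singular vectors $u$ of $T$ satisfies
$$|u^Ty|\ge\gamma/(2q\beta). \tag{3}$$
Indeed, the terms after the first $q$ in the singular value decomposition together contribute at most $\gamma/2$ to $|y^TTy'|$.

By (R3), $\lambda_q(T_p)\le b\sqrt{(2K)!/q}+\eta/4$ for all $q$. So (3) applies with
$$\gamma=\eta,\qquad q=\lceil16b^2(2K)!/\eta^2\rceil,\qquad\beta=b\sqrt{(2K)!}+1 .$$
It gives a leading singular vector $u$ with $|\langle u,v^{\otimes\lceil p/2\rceil}\rangle|\ge\gamma_1:=\eta/(2q\beta)$.

Reshape $u$ into a matrix $U$ with $d$ rows. Then $|v^TUv^{\otimes(\lceil p/2\rceil-1)}|\ge\gamma_1$. Since $\|U\|_F=1$, we have $\lambda_{q'}(U)\le1/\sqrt{q'}$ for every $q'$. Apply (3) to $U$, with $\gamma=\gamma_1$, $\beta=1$ and $q'=\lceil4/\gamma_1^2\rceil$. The lemma follows with $\kappa=\gamma_1/(2q')$ and $N_0=\max(q,q')$. ∎

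**Lemma 3.** *Assume (R1). If $s,s'\in\mathcal S$ and $r=\operatorname{dist}(s,s')>0$, then*
$$\frac1m\sum_if(s_i/\sigma)f(s_i'/\sigma)\le\frac{\sqrt2\,\sigma}{r}+2\delta. \tag{4}$$
*If moreover $\delta\le\alpha^2/32$, every list $\mathcal L_j$ has at most $8/\alpha^2$ elements.*

*Proof.* Write $s-s'=rGv$. Since $s_i^2+s_i'^2\ge(s_i-s_i')^2/2$, the $i$-th term is at most $\psi(g_i^Tv)$, where $\psi(u)=\exp(-r^2u^2/4\sigma^2)$. This function has total variation 2, and $E\psi(\xi)=(1+r^2/2\sigma^2)^{-1/2}$. So (R1) gives (4).

Now let $j\ge1$, $\sigma=\sigma_j$ and $q=|\mathcal L_j|$. Distinct points of the list have $r>(B-1)\sigma\ge23\sigma/\alpha^2$. For them, the right side of (4) is at most $\alpha^2/8$. By step 3 and the Cauchy–Schwarz inequality,
$$\frac{q^2\alpha^2}4\le\frac1m\sum_i\Big(\sum_{s\in\mathcal L_j}f(s_i/\sigma)\Big)^2\le q+\frac{q^2\alpha^2}8 .$$
Hence $q\le8/\alpha^2$. ∎

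**Theorem 1.** *Let $K\ge1$ and $0<\rho<\rho_K$. There are positive $\delta,\varepsilon,\mu$ and integers $N,L$, depending only on $K$ and $\rho$, such that the following holds for every $\delta$-regular $G$ and every $x$.*

*(a) Each list has at most $8/(1-\rho)^2$ elements.*

*(b) Suppose $s^*\in\mathcal S$ has at most $\rho m$ entries exceeding $\varepsilon\sigma_j$ in absolute value. Then some $s\in\mathcal L_j$ satisfies $\operatorname{dist}(s,s^*)\le B\sigma_j$, and hence $\|s-s^*\|\le\theta_j$.*

*(c) If the sparsest solution $s^0$ is unique and $\|s^0\|_0\le\rho m$, then*
$$\lim_{j\to\infty}\hat s_j=s^0 .$$

*Proof.* With the constants of Lemmas 1 and 2, take
$$\delta=\min(\delta_0,\alpha^2/32),\qquad\varepsilon=\eta\alpha/4,\qquad\mu=\kappa/2,\qquad N\ge\max(N_0,1/\varepsilon,4B).$$
Choose $L$ so that $2B(1-\kappa^2/2)^{L/2}\le\alpha/4$. Part (a) is then Lemma 3.

We prove (b) by induction on $j$. Its hypothesis at one index implies the hypothesis at all earlier indices.

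For $j=0$, write $\hat s_0-s^*=rGv$ with $\|v\|=1$, and suppose $r>0$. At least $\alpha m$ indices satisfy $r|g_i^Tv|\le2\sigma_0$. The density of $|\xi|$ is at most $0.8$, so (R1) gives $\alpha\le1.6\sigma_0/r+\alpha/16$. Thus $r\le2\sigma_0/\alpha\le B\sigma_0$.

Let $j\ge1$ and $\sigma=\sigma_j$. By induction, $\mathcal C$ initially contains a point within distance $2B\sigma$ of $s^*$. Before any pass, let $s$ be the point of $\mathcal C$ closest to $s^*$, and write $s-s^*=rGv$. Points are never removed in step 2, so $r\le2B\sigma$.

Suppose $r>\alpha\sigma/4$. Then $\eta r>\varepsilon\sigma$, so Lemma 2 applies. Its interval has length at least $\sigma/N$ and lies in $(0,N\sigma]$. It therefore contains one of the values $\tau$ used in step 2. The step length $t=\mu\tau$ lies in $[\kappa r/2,\kappa r]$. With the direction $e$ of Lemma 2 and the appropriate sign,
$$\operatorname{dist}(s\pm tGe,s^*)^2\le r^2-2t\kappa r+t^2\le(1-\kappa^2/2)\,r^2 .$$
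Consequently, after $L$ passes, some $s\in\mathcal C$ has $\operatorname{dist}(s,s^*)\le\alpha\sigma/4$.

Let $Z=\{i:|s_i^*|\le\varepsilon\sigma\}$, so that $|Z|\ge\alpha m$. From $f(u)\ge1-u^2/2$ we obtain, for every $\tau>0$,
$$F_\tau(s)\ge|Z|\Big(1-\frac{\varepsilon^2\sigma^2}{\tau^2}\Big)-\frac{\|s-s^*\|^2}{\tau^2}. \tag{5}$$
Take $\tau=\sigma$, and use $\varepsilon\le1/4$ and $\|G\|\le2\sqrt m$. This gives
$$F_\sigma(s)\ge\tfrac{15}{16}\alpha m-\tfrac14\alpha^2m\ge\alpha m/2 .$$
So $s$ is not discarded. By maximality, some point of $\mathcal L_j$ is within distance $(B-1)\sigma$ of $s$, and hence within $B\sigma$ of $s^*$. This proves (b).

For (c), let $k=\|s^0\|_0$. By (b), each $\mathcal L_j$ contains a point $s$ with $\|s-s^0\|\le\theta_j$. Summing over the zeros of $s^0$ gives
$$F_{\theta_j}(\hat s_j)\ge F_{\theta_j}(s)\ge m-k-\tfrac12 .$$
We now count as in [1, Lemma 2]. If $k+1$ entries of $\hat s_j$ exceeded $\theta_j\sqrt{2\ln(2m)}$ in absolute value, each would contribute less than $1/(2m)$, and this inequality would fail. So there is a set $I_j$ of $k$ indices outside which the entries of $\hat s_j$ tend to zero.

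The distance from $x$ to the span of the columns indexed by $I_j$ therefore tends to zero. There are finitely many such spans, so for large $j$ this span contains $x$. By uniqueness, $I_j$ is then the support of $s^0$. These columns are independent, since otherwise a sparser solution would exist. It follows that $\hat s_j\to s^0$. ∎

**Remark 1.** Recovery can be made exact. Let $s_{\min}$ be the smallest nonzero magnitude in $s^0$. Once $\theta_j<s_{\min}/2$, thresholding the point given by (b) at level $\theta_j$ yields the support of $s^0$. One can thus solve the system on the thresholded support of each list element and keep the sparsest solution found. If $\sigma_0=\|\hat s_0\|_\infty$, then $\sigma_0\le\|s^0\|$, and $O(\log(m\|s^0\|/s_{\min}))$ external iterations suffice.

### B. The thresholds and their relation to the minimum ℓ¹ norm solution

We now estimate the numbers $\rho_K$.

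**Theorem 2.** *We have*
$$0.3108<\rho_1\le P(|\xi|>1)<0.3174,\qquad\rho_5\ge0.505,\qquad\lim_{K\to\infty}\rho_K=1 .$$

*Proof.* *Lower bound on $\rho_1$.* Consider the polynomials
$$q_1(u)=u,\qquad q_2(u)=-u,\qquad q_3(u)=\tfrac{12}7(u^2-1).$$
Put $\bar q=\max_iq_i$ and $W=\bar q-\min_iq_i$. Let $\iota(y)$ be the first index minimizing $q_i(y)$. For a 1-blind pair,
$$0=E\,q_{\iota(Y)}(\xi)\le E\bar q(\xi)-E[W(\xi);\,Y=\xi].$$
Also $E[W(\xi);Y=\xi]\ge E\min(W(\xi),2)-2P(Y\ne\xi)$. Hence
$$2P(Y\ne\xi)\ge E\min(W(\xi),2)-E\bar q(\xi). \tag{6}$$

Let $w(u)=\max(|u|,\frac{12}7|u^2-1|)$. This equals $|u|$ exactly when $\frac34\le|u|\le\frac43$. For $|u|\le1$ we have $\bar q=|u|$ and $W=|u|+w\le2$, because $\frac{12}7+\frac7{48}<2$. For $|u|>1$ we have $\bar q=w$ and $W>2$. So (6) becomes
$$P(Y\ne\xi)\ge P(|\xi|>1)+\int_0^1w\varphi-\int_1^\infty w\varphi .$$
Using $\varphi'=-u\varphi$ and $(u\varphi)'=(1-u^2)\varphi$, the right side equals
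$$P(|\xi|>1)+\tfrac{16}7\varphi(\tfrac34)-2\varphi(1)-\tfrac97\varphi(\tfrac43).$$
This exceeds $0.317310+0.688314-0.483942-0.210871=0.310811$.

*Upper bound on $\rho_1$.* Let $R$ and $V$ have densities
$$\frac{(1-u^2)_+\,\varphi(u)}{2\varphi(1)}\qquad\text{and}\qquad\frac{(u^2-1)_+\,\varphi(u)}{2\varphi(1)},$$
respectively. Put $z(u)=u/(u^2-1)$. Both $z(R)$ and $z(V)$ are symmetric and integrable. For $b\ge0$, substituting $u=1/r$ in the integral for $V$ gives
$$\varphi(1)\big[E(|z(V)|-b)_+-E(|z(R)|-b)_+\big]=\int_0^1\Big(1-b\,\frac{1-r^2}r\Big)_+\Delta(r)\,dr, \tag{7}$$
where $\Delta(r)=r^{-3}\varphi(1/r)-r\varphi(r)$.

At $r=e^{-t}$, the sign of $\Delta$ is that of $4t-\sinh2t$. So as $r$ increases, $\Delta$ changes sign once, from negative to positive. Moreover $\int_0^1\Delta=2\varphi(1)-\varphi(0)>0$. The other factor in (7) is nonnegative and nondecreasing in $r$. Therefore (7) is nonnegative.

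Together with symmetry, this shows that $z(R)$ precedes $z(V)$ in the convex order. Strassen's theorem [17] states that two integrable laws in convex order admit a martingale coupling. Since $z$ is injective on each of $\{|u|<1\}$ and $\{|u|>1\}$, we can couple $R$ and $V$ so that $E[z(V)\mid R]=z(R)$.

Let $Y=\xi$ when $|\xi|\le1$. Otherwise draw $Y$ from the conditional law of $R$ given $V=\xi$. For every bounded measurable $\chi$,
$$E[(\xi^2-1)\chi(Y)]=2\varphi(1)\big(E\chi(R)-E\chi(R)\big)=0,$$
$$E[\xi\chi(Y)]=2\varphi(1)\,E[(z(V)-z(R))\chi(R)]=0 .$$
This pair is 1-blind, and $P(Y\ne\xi)=P(|\xi|>1)$.

*Higher orders.* We use the classical Christoffel function argument. Put
$$Q_K(y)=\sum_{p=0}^K\frac{h_p(y)^2}{p!},\qquad \pi_y(u)=Q_K(y)^{-1/2}\sum_{p=0}^K\frac{h_p(y)h_p(u)}{p!}.$$
The polynomial $\pi_y^2$ has degree at most $2K$ and Gaussian mean 1. For a $K$-blind pair it follows that
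$$1=E\,\pi_Y(\xi)^2\ge E[Q_K(\xi);\,Y=\xi]. \tag{8}$$

For each $a>0$, (8) gives $a\rho_K\ge E\min(Q_K(\xi),a)-1$. Mehler's formula
$$\sum_{p\ge0}t^p\,\frac{h_p(y)^2}{p!}=(1-t^2)^{-1/2}e^{ty^2/(1+t)}\qquad(0<t<1)$$
shows that $Q_K(y)$ increases to infinity for every $y$. Thus $\liminf\rho_K\ge1-1/a$ for every $a$, and $\rho_K\to1$.

For $K=5$, writing $u=y^2$, we have
$$Q_5=\tfrac{15}8+\tfrac{15}8u-\tfrac54u^2+\tfrac34u^3-\tfrac18u^4+\tfrac1{120}u^5,$$
$$24\,\frac{dQ_5}{du}=(u^2-6u+3)^2+12(u-1)^2+24>0 .$$
Hence $Q_5\ge\frac{15}8+\frac54\min(u,\frac12)$. The quantile of $|\xi|$ at level $t$ is at least $t/0.8$. If $P(Y=\xi)\ge0.495$, the right side of (8) would therefore be at least
$$\tfrac{15}8(0.495)+\tfrac54\int_0^{0.495}(t/0.8)^2\,dt>1.007,$$
which is impossible. So $\rho_5\ge0.505$. ∎

**Remark 1.** The failure of BP above $\rho_{\rm BP}$ [4] is easy to see. Let $y$ be a null vector with independent normal entries, and let $S$ index its $\lfloor\rho m\rfloor$ largest magnitudes. If $\rho>\rho_{\rm BP}$, the law of large numbers gives $\|y_S\|_1>\|y_{S^c}\|_1$ with probability tending to one. BP then prefers $-y_{S^c}$ to $y_S$.

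**Remark 2.** The guarantee of [2] is subject to the same limit. It assumes $k<n_0/(2+2\gamma)$, where $\|y_I\|^2\le\gamma\|y_{I^c}\|^2$ for all null vectors $y$ and all $|I|\le n_0$. Let $S$ and $I$ index the $k$ and $n_0$ largest magnitudes of a null vector $y\neq0$. The arithmetic–geometric mean inequality gives
$$\|y_{S^c}\|_1\ge2\sqrt{n_0-k}\,\|y_{I^c}\|\ge2\sqrt{\frac{n_0-k}{\gamma k}}\;\|y_S\|_1>\|y_S\|_1 .$$
This is the null space property, under which BP succeeds.

**Remark 3.** Lemma 1 is false for $\rho>\rho_K$, so $\rho_K$ is the exact limit of our argument. There is also evidence that it limits other efficient methods. A $K$-blind pair defines a single-index model of generative exponent at least $2K+1$. For such models, the statistical query and low-degree lower bounds of [12] are of order $d^{K+1/2}$ samples. This is not a lower bound for all polynomial-time algorithms, and we do not use it.

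### C. Gaussian dictionaries

Let $A$ have independent standard normal entries. It has the URP almost surely, and its null space is uniformly distributed.

A Gaussian basis of the null space can be generated once, before $x$ is seen. Take an orthonormal basis $U$, an independent uniform $d\times d$ orthogonal matrix $O$, and an independent $m\times d$ standard Gaussian matrix $G_0$. By the polar decomposition of a Gaussian matrix, $G=UO(G_0^TG_0)^{1/2}$ has independent standard normal entries.

**Lemma 4.** *Fix $K$ and $\delta\in(0,1)$. If $m\to\infty$ and $d^K\ln(2d)=o(m)$, then $G$ is $\delta$-regular with probability tending to one. For $K=1$ it suffices that $d\le c(\delta)m$, for some $c(\delta)>0$.*

*Proof.* *(R1).* Half-spaces of $\mathbb R^d$ have VC dimension $d+1$. The expected largest discrepancy over half-spaces is therefore at most $C\sqrt{d/m}$ [14, Ch. 8]. Changing one row changes this discrepancy by at most $1/m$. The bounded differences inequality now gives (R1).

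*(R2).* For $q\ge2$, the Chevet–Gordon inequality [18] gives
$$E\max_{\|v\|=1}\|Gv\|_q\le(mE|\xi|^q)^{1/q}+\sqrt d .$$
The maximum is 1-Lipschitz in $G$ for the Frobenius norm, so its variance is at most 1. Divide by $m^{1/q}$, and take $q=2$ and $q=2K$. Since $d^K/m$ is small, (R2) follows.

*(R3).* Let $\|\cdot\|_*$ be the nuclear norm, and put
$$Z_p=\sup_{\|M\|_*\le1}\Big(\frac1m\sum_i|\langle H_p(g_i),M\rangle|-E|\langle H_p(g),M\rangle|\Big)\ge0 .$$
Given $T=\frac1m\sum_ic_iH_p(g_i)$ of rank at least $q$, let $M$ be the average of the outer products of its $q$ leading pairs of singular vectors. Then $\|M\|_*=1$ and $\|M\|_F=q^{-1/2}$. By (1),
$$\lambda_q(T)\le\langle T,M\rangle\le\sqrt{p!/q}+Z_p .$$
It remains to show that $Z_p\le\delta$ for $1\le p\le2K$.

Let $\epsilon_i$ be independent random signs. Symmetrization and the contraction principle [15], applied to the 1-Lipschitz function $|\cdot|$, give
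$$EZ_p\le2E\Big\|\frac1m\sum_i\epsilon_iH_p(g_i)\Big\|. \tag{9}$$

We use the following inequality [16]. If $J=\sum_iS_i$ is a sum of independent centered $d_1\times d_2$ matrices and $\lambda=\ln(d_1+d_2)$, then
$$E\|J\|\le C\sqrt{\lambda\max(\|EJJ^T\|,\|EJ^TJ\|)}+C\lambda\big(E\max_i\|S_i\|^2\big)^{1/2}.$$
Take $S_i=\epsilon_iH_p(g_i)/m$, so that $d_1,d_2\le d^K$. For a unit vector $u$, applying (1) to each coordinate of $H_p(g)^Tu$ gives $E\|H_p(g)^Tu\|^2\le p!\,d^K$. The same holds for $H_p(g)u$. Both variance terms are thus at most $p!\,d^K/m$.

By (1) and the Gaussian tail of $\|g_i\|$, we also have $(E\max_i\|S_i\|^2)^{1/2}\le C_K(d+\ln m)^K/m$. Therefore
$$EZ_p\le C_K\sqrt{\frac{d^K\ln(2d)}m}+C_K\frac{(d+\ln m)^K\ln(2d)}m\longrightarrow0 .$$
Markov's inequality proves the first assertion.

Now let $K=1$ and $d\le cm$. Removing the signs in (9) costs a factor of at most 2. The standard bounds for the Gaussian sample mean and sample covariance [14, Ch. 4] then give $EZ_p\le C\sqrt{d/m}$ for $p=1,2$. For small $c$ and large $m$, the set
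$$\mathcal G=\{G:\ Z_1\le\delta/2,\ Z_2\le\delta/2,\ \|G\|\le2\sqrt m\}$$
therefore has probability at least $1/2$. By Gaussian concentration, its Frobenius neighborhood of radius $t\sqrt m$ has probability at least $1-e^{-t^2m/2}$.

Let $G\in\mathcal G$ and $\|G'-G\|_F\le t\sqrt m$. The change in $Z_p$ is at most
$$\sup_{\|M\|_*\le1}\frac1m\sum_i|\langle H_p(g_i')-H_p(g_i),M\rangle| .$$
By convexity, this supremum is attained at a matrix of rank one. The Cauchy–Schwarz inequality bounds it by $t$ for $p=1$, and by $\|G'-G\|(\|G\|+\|G'\|)/m\le t(4+t)$ for $p=2$. Taking $t=\delta/10$ completes the proof. ∎

We can now state the main result.

**Theorem 3.** *Let $A$ be an $n\times m$ standard Gaussian matrix, and let $d=m-n\ge1$. Each statement below holds with probability tending to one as $m\to\infty$, simultaneously for all $x$. The parameters of Fig. 1 do not depend on $m$ or $n$.*

*(i) There is an absolute constant $c>0$ with the following property. If $d\le cm$ and $K=1$, then $\hat s_j\to s^0$ whenever $x=As^0$ and $\|s^0\|_0\le0.31m$.*

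*(ii) If $d^5\ln(2d)=o(m)$ and $K=5$, then $\hat s_j\to s^0$ whenever $x=As^0$ and $\|s^0\|_0\le n/2$.*

*(iii) For every $\rho\in(0,1)$ there is $K$ with the following property. If $d^K\ln(2d)=o(m)$, then every solution with at most $\rho m$ nonzero entries is within Euclidean distance $\theta_j$ of $\mathcal L_j$. If one of them is the unique sparsest solution, $\hat s_j$ converges to it.*

*Each external iteration takes $O(m^3)$ operations.*

*Proof.* Apply Theorem 1 with $\rho=0.31$ in (i), with $\rho=1/2$ in (ii), and with $K$ such that $\rho_K>\rho$ in (iii). Theorem 2 permits these choices, and Lemma 4 gives regularity.

In (i), take $c\le0.38$, so that $0.31m\le n/2$. In both (i) and (ii), the URP then makes $s^0$ the unique sparsest solution. The cost follows from Theorem 1(a) and Remark 2 of Section III. ∎

**Remark 1.** Gaussian dictionaries with normalized columns, as used in [1], are covered too. Multiplying their columns by independent $\chi_n$ variables restores a standard Gaussian matrix and does not change the supports of solutions.

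### D. The noisy case

Let $x=A(s^0+\tilde n)$ with $\|\tilde n\|\le\nu$. This includes sources that are only approximately sparse. It also includes sensor noise, for which $\tilde n$ is the pseudo-inverse of $A$ applied to the noise vector.

**Theorem 4.** *Let $0<\rho'<\rho<\min(\rho_K,1/2)$, and put $\omega=1-2\rho$ and $\lambda=B\sqrt{20/\omega}$. Use the parameters of Theorem 1, and let $G$ be $\min(\delta,\omega/8)$-regular. Suppose that $\|s^0\|_0\le\rho'm$ and*
$$\sigma_j\ge\sigma_*:=\frac{\nu}{\varepsilon\sqrt{(\rho-\rho')m}} .$$
*Then every maximizer $\hat s$ of $F_{\lambda\sigma_j}$ on $\mathcal L_j$ satisfies*
$$\|\hat s-s^0\|\le\frac{12\lambda}\omega\sqrt m\,\sigma_j+\nu .$$

*Proof.* Put $s^*=s^0+\tilde n$ and $\tau=\lambda\sigma_j$. At most $(\rho-\rho')m$ entries of $\tilde n$ exceed $\varepsilon\sigma_j$ in absolute value. Theorem 1(b) therefore gives $s\in\mathcal L_j$ with $\|s-s^*\|\le2B\sqrt m\,\sigma_j$.

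Since $(\varepsilon^2+4B^2)/\lambda^2\le\omega/4$, inequality (5) shows that $F_\tau(s)$ and $F_\tau(s^*)$ are both at least $(\alpha-\omega/4)m$. The same bound then holds for $F_\tau(\hat s)$. Using $ab\ge a+b-1$ for $a,b\in[0,1]$, we get
$$\frac1m\sum_if(\hat s_i/\tau)f(s_i^*/\tau)\ge2\alpha-\frac\omega2-1=\frac\omega2 .$$
By (4), $\operatorname{dist}(\hat s,s^*)\le4\sqrt2\,\tau/\omega\le6\tau/\omega$. The claim follows from $\|G\|\le2\sqrt m$. ∎

**Remark 1.** For $\nu>0$, start with $\sigma_0\ge\sigma_*$ and stop at the last $j$ with $\sigma_j\ge\sigma_*$. The error is then at most $C\nu$, where $C$ depends only on $K$, $\rho$ and $\rho'$. Since $\rho_1>0.3108$, this applies with $K=1$ to all $k\le0.31m$. In comparison, the constant in [1, Theorem 3] grows with the dimensions and with the largest norm of an inverse submatrix of $A$.

## V. Conclusions

We have shown that, on Gaussian dictionaries with a small null space, the global maximization in the SL0 convergence theorem can be replaced by a polynomial-time search. Gradients and Hessians raise the uniform recovery threshold from $0.239$ to $0.31$ when $d\le cm$. Higher derivatives reach $n/2$, and then any fixed sparsity ratio below one, at the price of a smaller null space.

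The results concern the modified internal loop of Fig. 1 and not plain steepest ascent. Their constants come from a compactness argument and have not been estimated, so we make no claim about practical speed.

Three questions remain open. The first is the exact value of $\rho_1$, which lies between $0.3108$ and $0.3174$. The second is the least $K$ with $\rho_K>1/2$, which lies between 2 and 5. The third is whether second-order information improves on the uniform threshold of BP at every ratio $n/m$.
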